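# A short proof of the limit theorem for moment estimators on Riemannian symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Cornea, Zhu, Kim and Ibrahim (2017, theorem 1) established consistency, asymptotic normality and a change-of-chart formula for generalized method-of-moment estimators in regression on a Riemannian symmetric space. We give a short, self-contained proof of all three conclusions. It passes to the limit twice in the inequality that defines the estimator: once directly, and once after rescaling by the error of the linear approximation. No first-order condition or preliminary rate of convergence is needed. We assume independent and identically distributed data and the usual conditions of compactness, dominated continuity, identification, rank, finite variance and convergent weights. The moment function need be differentiable only at the true parameter, with an integrable bound on its difference quotients there.

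*Keywords*: Asymptotic normality; Consistency; Cut locus; Generalized method of moment; Intrinsic regression; Riemannian symmetric space

## 1. Introduction

Directions, planar shapes and diffusion tensors all take their values in a Riemannian symmetric space (RSS). Cornea *et al.* (2017) related such responses to Euclidean covariates through a conditional moment restriction, and estimated the parameters by the generalized method of moments (GMM) of Hansen (1982). Their efficiency results and tests build on their theorem 1. It states that the estimator is consistent, that it is asymptotically normal in every chart, and that its limiting covariance transforms by the Jacobian of a change of chart.

There are two standard ways to prove such a theorem. Both first obtain consistency from uniform control of the sample moments. The first then differentiates the criterion, expands the moments at random intermediate points and uses uniform convergence of their Jacobian (Newey and McFadden (1994), theorems 2.6 and 3.4). The second proves that the estimator converges at rate $n^{-1/2}$, approximates the criterion by a quadratic on that scale and completes the square (Pakes and Pollard (1989), theorem 3.3; Newey and McFadden (1994), theorem 7.2). Both patterns remain in use; see Glinnan (2026) for GMM and Pal (2026) for means on manifolds.

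This paper shows that a compactness argument can replace these steps. Its contributions are as follows.

(a) Under assumptions (A1)–(A5) of Section 4, we prove all the conclusions of theorem 1 of Cornea *et al.* (2017). The instruments may depend on the parameter, the model may be overidentified, and the weights may be random and singular.

(b) We show that the proof also works when uniform convergence and stochastic differentiability are assumed directly.

(c) We verify our continuity and differentiability assumptions on $S^k$, $k\ge2$, for bounded response densities, compact covariate and parameter sets, and smooth instruments and links, the link avoiding the antipode of the base point. The support of the response may meet the cut locus.

The closest earlier proof is that of Pakes and Pollard (1989), from which we take the comparison with the minimizer of the linearized criterion. Our only lemma is a sequential form of the uniform law of large numbers, proved by the device of Wald (1949). Proving consistency one outcome at a time is classical; see Chafaï and Concordet (2005). Differentiability at a single point was exploited by Birch (1964), and normalized remainders by Pollard (1985). Normalizing a sequence and extracting a limit is a familiar technique in optimization (Bonnans and Shapiro, 2000). What we add is its use, with the linearization error as the scale, to merge the rate and approximation steps into one passage to the limit.

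Cornea *et al.* (2017) list their conditions (C1)–(C10) in an on-line supplement that we could not consult, so we do not claim an item-by-item comparison with that list. We state our assumptions in full and show that they cover the standard conditions for both smooth and non-smooth GMM.

Sections 2 and 3 recall the geometry and the model. Section 4 states the results, Section 5 treats the sphere and Section 6 compares the proofs. All proofs are in the appendices.

## 2. Differential geometry preliminaries

Let $\mathcal M$ be an RSS of dimension $d_{\mathcal M}$. Fix a base point $p$ and identify $T_p\mathcal M$ with $R^{d_{\mathcal M}}$. For $\mu,y\in\mathcal M$, the vector $\mathrm{Log}_\mu(y)$ is the initial velocity of a shortest geodesic that runs from $\mu$ to $y$ in unit time. Let $\Pi_\mu:T_\mu\mathcal M\to T_p\mathcal M$ be parallel transport along a shortest geodesic. Where these geodesics are not unique, fix a Borel choice.

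All functions below are Borel measurable and all probability measures are completed. Suprema over Borel sets of parameters are then measurable, by the measurable projection theorem.

## 3. Intrinsic regression model

Let $z_i=(y_i,\mathbf x_i)$, $i\ge 1$, be independent copies of $z=(y,\mathbf x)\in\mathcal M\times R^{d_{\mathbf x}}$, and let $\mathbb P_n$ denote the average over $z_1,\dots,z_n$. The parameter $\theta=(q,\beta)$ ranges over a Borel set $\Theta\subseteq\mathcal M\times R^{d_\beta}$, which may be the whole space. A link function $\mu(\mathbf x,\theta)\in\mathcal M$ determines the rotated residual
$$\mathcal E(z,\theta)=\Pi_{\mu(\mathbf x,\theta)}\mathrm{Log}_{\mu(\mathbf x,\theta)}(y).$$
The model of Cornea *et al.* (2017) requires that, at the true value $\theta_*=(q_*,\beta_*)\in\Theta$,
$$E[\mathcal E(z,\theta_*)\mid\mathbf x]=0.\tag{1}$$

## 4. Estimation

### 4.1. Generalized method-of-moment estimators

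Take an $s\times d_{\mathcal M}$ matrix of instruments $h(\mathbf x,\theta)$, where $s\ge d_{\mathcal M}+d_\beta$, and random symmetric positive semidefinite $s\times s$ matrices $W_n$. Put
$$g(z,\theta)=h(\mathbf x,\theta)\mathcal E(z,\theta),\qquad g_n(\theta)=\mathbb P_n\, g(z,\theta),\qquad Q_n(\theta)=g_n(\theta)^{\mathrm T}W_n\,g_n(\theta),$$
and write $\gamma(\theta)=E[g(z,\theta)]$. Throughout, $g(z,\theta_*)$ is integrable, so model (1) gives $\gamma(\theta_*)=0$.

A GMM estimator is a random element $\hat\theta_n=(\hat q,\hat\beta)$ of $\Theta$ such that
$$Q_n(\hat\theta_n)\le Q_n(\theta)+\eta_n\quad\text{for all }\theta\in\Theta,\qquad 0\le\eta_n=o_p(n^{-1}).\tag{2}$$
Exact minimizers correspond to $\eta_n=0$.

A chart $(U,\phi)$ near $q_*$ gives centred co-ordinates $t=(\phi(q)-\phi(q_*),\ \beta-\beta_*)$, regarded as a column vector. We write $g(z,t)$, $g_n(t)$ and $Q_n(t)$ for the functions above in these co-ordinates. The co-ordinate vector of $\hat\theta_n$ is $\hat t_n$, which is set to $0$ if $\hat q\notin U$.

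Call a function $f(z,\theta)$ *regular at* $\theta_0$ if $f(z,\cdot)$ is continuous at $\theta_0$ for almost every $z$, and $E[\sup_{\theta\in N}\|f(z,\theta)\|]<\infty$ for some neighbourhood $N$ of $\theta_0$. The exceptional set of $z$ may depend on $\theta_0$. Our assumptions are as follows.

**(A1)** $W_n$ converges in probability to a constant matrix $W$.

**(A2)** $P(\hat\theta_n\in K)\to1$ for some compact $K\subseteq\Theta$.

**(A3)** $g$ is regular at every point of $K$, and $W\gamma(\theta)\ne0$ for $\theta\in K\setminus\{\theta_*\}$.

**(A4)** $\theta_*$ is interior to $\Theta$. For almost every $z$, the map $t\mapsto g(z,t)$ has a derivative $\dot g(z)$ at $0$, and
$$\|g(z,t)-g(z,0)\|\le L(z)\|t\|$$
on a fixed neighbourhood of $0$, where $E[L(z)]<\infty$. We put $G_\phi=E[\dot g(z)]$.

**(A5)** $G_\phi^{\mathrm T}WG_\phi$ is non-singular, and $V=\mathrm{var}\{g(z,\theta_*)\}$ is finite.

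**Theorem 1.** Let the data be independent and identically distributed under model (1), and let $\hat\theta_n$ satisfy inequality (2).

(a) Under (A1)–(A3), $\hat\theta_n\to\theta_*$ in probability.

(b) Suppose that $\hat\theta_n$ is consistent, for instance by part (a), that (A1) holds, and that (A4) and (A5) hold in some chart. Then, in every chart $\phi$ near $q_*$,
$$n^{1/2}\,\hat t_n\xrightarrow{\mathrm d}N_{d_{\mathcal M}+d_\beta}(0,\Sigma_\phi),\qquad \Sigma_\phi=(G_\phi^{\mathrm T}WG_\phi)^{-1}G_\phi^{\mathrm T}WVWG_\phi(G_\phi^{\mathrm T}WG_\phi)^{-1}.\tag{3}$$
If $\phi'$ is another such chart and $J_0$ is the Jacobian matrix of $\phi'\circ\phi^{-1}$ at $\phi(q_*)$, then
$$\Sigma_{\phi'}=J\Sigma_\phi J^{\mathrm T},\qquad J=\mathrm{diag}(J_0,I_{d_\beta}).\tag{4}$$

The standard conditions for smooth GMM (Newey and McFadden (1994), theorems 2.6 and 3.4) imply (A1)–(A5). They contain (A1) and (A5). They take $\Theta$ to be compact, which gives (A2), and they require identification, almost sure continuity at each point and an integrable envelope, which give (A3). Finally, they require $\theta_*$ to be interior and $g$ to be continuously differentiable near it, with $\sup_t\|\partial_tg(z,t)\|$ integrable. This supremum serves as $L(z)$ in (A4).

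Cornea *et al.* (2017) estimate $G_\phi$ without differentiating $h$, and this agrees with our definition. Suppose that $h$ and $\mathcal E$ are almost surely differentiable at $\theta_*$ and that $h\,\partial_t\mathcal E$ is integrable there. The $j$th column of $\dot g-h\,\partial_t\mathcal E$ is $(\partial_{t_j}h)\mathcal E$. It is integrable and has conditional mean $0$ by model (1), so
$$G_\phi=E[h(\mathbf x,\theta_*)\,\partial_t\mathcal E(z,t)|_{t=0}].$$

### 4.2. Alternative conditions

Conditions for GMM are sometimes imposed directly on the sample moments, in the following form.

**(A2′)** The function $Q=\gamma^{\mathrm T}W\gamma$ is defined on $\Theta$ and bounded away from $0$ outside each neighbourhood of $\theta_*$, and $\sup_\Theta|Q_n-Q|\to0$ in probability.

**(A4′)** $\theta_*$ is interior to $\Theta$, and there is a matrix $G_\phi$ such that, for every sequence $\delta_n\downarrow0$,
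$$\sup_{\|t\|\le\delta_n}\frac{\|g_n(t)-g_n(0)-G_\phi t\|}{\|t\|+n^{-1/2}}\xrightarrow{\mathrm p}0 .$$

**Proposition 1.** Theorem 1 remains true with (A2′) in place of (A2) and (A3), or with (A4′) in place of (A4), or with both replacements.

Assumption (A2′) involves no compactness. Assumption (A4′) follows from the differentiability and stochastic equicontinuity conditions for non-smooth GMM in Newey and McFadden (1994), theorem 7.2.

## 5. A theoretical example: the unit sphere $S^k$

On a sphere, smoothness throughout a neighbourhood of $\theta_*$ is a real restriction, because $\mu\mapsto\mathrm{Log}_\mu(y)$ is discontinuous at $\mu=-y$. Take the intercept-only link $\mu=q$, with $h=I_k$, $q_*\neq-p$ and a von Mises–Fisher response. Almost surely, every neighbourhood of $q_*$ eventually contains a point $-y_i$, and $g_n$ is discontinuous there. The standard smooth conditions therefore fail, whereas (A4) holds if $k\ge2$.

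**Proposition 2.** Let $\mathcal M=S^k$ with $k\ge2$. Suppose that $\mathbf x$ lies in a compact set $\mathcal X$, and that $\Theta$ is compact with $\theta_*$ in its interior. Let $h$ and $\mu$ be continuously differentiable, with $\mu\ne-p$, on a neighbourhood of $\mathcal X\times\Theta$. Suppose also that $y$ given $\mathbf x$ has a density with respect to surface measure that is bounded by a constant. Then $g$ is bounded, is regular at every point of $\Theta$ and satisfies (A4).

For these models, only (A1), identification and the rank condition remain to be checked. For Fréchet means, limit theorems that allow mass near the cut locus were given by Bhattacharya and Lin (2017) and Hotz *et al.* (2024). The circle is excluded because density at the antipode changes the limit law there (Hotz and Huckemann, 2015).

## 6. Discussion

The whole proof of theorem 1, including the law of large numbers that it needs, is in Appendix A. Both parts follow one pattern. We extract a convergent subsequence, pass to the limit in inequality (2), and observe that the limiting problem has only one minimizer.

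The savings can be listed explicitly. For consistency, we need no finite covering, no continuity or separation of the population criterion and no uniform bound on $Q_n-Q$. Compared with the smooth proof of normality, we drop the first-order condition, the intermediate points, the uniform convergence of the Jacobian and the inversion of a random matrix. Compared with the proof of Pakes and Pollard (1989), we drop the separate proof of the rate and the error estimates for the quadratic approximation. Random or singular weights need no extra step, since $W_n$ is simply replaced by $W$ in the limit.

The argument is by contradiction, so it gives no finite sample error bound. We have not treated theorems 2–8 of Cornea *et al.* (2017), which concern optimal instruments and tests.

## Appendix A: Proof of theorem 1

We use the strong law of large numbers, the central limit theorem, dominated convergence and Slutsky's lemma. We also use the subsequence criterion: $X_n\to X$ in probability if and only if every subsequence has a further subsequence along which $X_n\to X$ almost surely.

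**Lemma 1.** Let $f(z,\theta)$ be vector valued, with $\theta$ in a Borel subset of a manifold. Outside a single null event, the following holds. Whenever $f$ is regular at $\theta$ and $\theta_n\to\theta$ along a subsequence, $\mathbb P_nf(z,\theta_n)\to E[f(z,\theta)]$ along that subsequence.

*Proof.* We may take $f$ to be real valued. Fix a countable base of open sets. Outside one null event, the strong law holds for $\sup_Nf(z,\cdot)$ for every basic set $N$ for which this supremum is integrable. Every sufficiently small basic set $N\ni\theta$ has this property and eventually contains $\theta_n$, so
$$\limsup\mathbb P_nf(z,\theta_n)\le E[\sup\nolimits_Nf(z,\cdot)].$$
As $N$ shrinks to $\theta$, the right-hand side tends to $E[f(z,\theta)]$ by dominated convergence. Now apply the same argument to $-f$. ∎

By the subsequence criterion, we may assume that the convergences in probability in the hypotheses hold almost surely. Thus $W_n\to W$ and $n\eta_n\to0$. In part (a), $\hat\theta_n\in K$ eventually, and in part (b), $\hat\theta_n\to\theta_*$. By the strong law, $Z_n:=g_n(\theta_*)\to0$ and, in part (b), $\mathbb P_n\dot g\to G_\phi$. We fix an outcome at which these limits and lemma 1 hold.

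### A.1. Consistency

Let $\theta\in K$ be a limit point of $\hat\theta_n$. By lemma 1, passing to the limit in $Q_n(\hat\theta_n)\le Q_n(\theta_*)+\eta_n$ gives
$$\gamma(\theta)^{\mathrm T}W\gamma(\theta)\le0.$$
Since $W$ is positive semidefinite, $W\gamma(\theta)=0$, and so $\theta=\theta_*$ by (A3). A sequence in a compact set with only one limit point converges to it. This proves part (a).

### A.2. Asymptotic normality

Work in a chart in which (A4) and (A5) hold. Write $G=G_\phi$ and $\Lambda=(G^{\mathrm T}WG)^{-1}G^{\mathrm T}W$. Define
$$r(z,t)=\frac{g(z,t)-g(z,0)-\dot g(z)t}{\|t\|},\qquad r(z,0)=0.$$
By (A4), $r(z,\cdot)$ is continuous at $0$ and bounded near $0$ by $2L(z)$, so $r$ is regular at $0$. Since $g_n(t)=Z_n+(\mathbb P_n\dot g)t+\|t\|\,\mathbb P_nr(z,t)$, lemma 1 gives
$$g_n(t_n)=Z_n+Gt_n+o(\|t_n\|)\qquad\text{whenever }t_n\to0.\tag{5}$$

Let $\lambda_n=\|\hat t_n+\Lambda Z_n\|$. We claim that
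$$\lambda_n/(\|Z_n\|+n^{-1/2})\to0.\tag{6}$$
If not, then $\lambda_n\ge\varepsilon(\|Z_n\|+n^{-1/2})$ along a subsequence, for some $\varepsilon>0$. There $\eta_n/\lambda_n^2\to0$, and both $Z_n/\lambda_n$ and $\hat t_n/\lambda_n$ are bounded. Along a further subsequence,
$$Z_n/\lambda_n\to a,\qquad \hat t_n/\lambda_n\to u,\qquad\|u+\Lambda a\|=1.$$
Since $\theta_*$ is interior and $Z_n\to 0$, inequality (2) gives $Q_n(\hat t_n)\le Q_n(-\Lambda Z_n)+\eta_n$ for large $n$. Divide by $\lambda_n^2$ and pass to the limit, using expansion (5) on both sides:
$$(a+Gu)^{\mathrm T}W(a+Gu)\le(a-G\Lambda a)^{\mathrm T}W(a-G\Lambda a).$$
By (A5), the quadratic $v\mapsto(a+Gv)^{\mathrm T}W(a+Gv)$ is strictly convex, and its unique minimizer is $-\Lambda a$. Hence $u=-\Lambda a$, which contradicts $\|u+\Lambda a\|=1$.

Thus limit (6) holds in probability for the original sequence. By the central limit theorem, $n^{1/2}Z_n\xrightarrow{\mathrm d}N_s(0,V)$. It follows that $n^{1/2}\lambda_n=o_p(1)$, that is,
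$$n^{1/2}\hat t_n=-\Lambda\,n^{1/2}Z_n+o_p(1)\xrightarrow{\mathrm d}N(0,\Lambda V\Lambda^{\mathrm T}).$$
This is result (3).

### A.3. Change of chart

The co-ordinates of another chart $\phi'$ satisfy $t'=Jt+o(\|t\|)$, with $J$ invertible. Hence (A4) and (A5) hold for $\phi'$, with $G_{\phi'}=G_\phi J^{-1}$, and Appendix A.2 applies to it. The matrix $\Lambda$ becomes $J\Lambda$, which gives result (4). ∎

## Appendix B: Proofs of the propositions

### B.1. Proof of proposition 1

Under (A2′), inequality (2) and $Q(\theta_*)=0$ give the usual bound
$$Q(\hat\theta_n)\le2\sup\nolimits_\Theta|Q_n-Q|+\eta_n=o_p(1),$$
so $\hat\theta_n$ is consistent.

Under (A4′), both $\hat t_n$ and $-\Lambda Z_n$ tend to $0$ in probability. Choose constants $\delta_n\downarrow0$ that bound their norms with probability tending to $1$. After passing to an almost surely convergent subsequence, expansion (5) holds at these two points with remainder $o(\|t_n\|+n^{-1/2})$. Appendix A.2 uses the expansion only at these points, and only when $n^{-1/2}/\lambda_n\le1/\varepsilon$. The remainders therefore still vanish on division by $\lambda_n$. Appendix A.3 applies to (A4′) without change. ∎

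### B.2. Proof of proposition 2

On the sphere, $\Pi_\mu w=w-(p^{\mathrm T}w)(\mu+p)/(1+p^{\mathrm T}\mu)$. Hence
$$g(z,\theta)=B(\mathbf x,\theta)\,\mathrm{Log}_{\mu(\mathbf x,\theta)}(y)$$
for a continuously differentiable matrix $B$, and $g$ is bounded. For each fixed $\theta$ we have $y\ne-\mu(\mathbf x,\theta)$ almost surely, and then $g(z,\cdot)$ is differentiable at $\theta$. It remains to find $L$.

Write $\mathrm{Log}_\mu(y)=\psi u$. Here $\psi=\mathrm{dist}(\mu,y)\le\pi$, and $u$ is a unit vector such that $v:=y-(\mu^{\mathrm T}y)\mu=\sin(\psi)u$. Let an asterisk denote values at $\mu_*=\mu(\mathbf x,\theta_*)$, and put $\delta=\mathrm{dist}(\mu,\mu_*)$. Then $|\psi-\psi_*|\le\delta$ and $\|v-v_*\|\le2\delta$, so
$$\sin(\psi_*)\|u-u_*\|\le\big|\|v_*\|-\|v\|\big|+\|v-v_*\|\le4\delta .$$
Consequently, for almost every $z$,
$$\|\mathrm{Log}_\mu(y)-\mathrm{Log}_{\mu_*}(y)\|\le\{1+4\pi/\sin(\psi_*)\}\,\delta\qquad\text{for all }\mu .$$
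Near $t=0$, both $B$ and $\mu$ are bounded and Lipschitz in $t$, uniformly in $\mathbf x$. We may therefore take $L=C/\sin(\psi_*)$ for a constant $C$. In polar co-ordinates about $\mu_*$, the bound on the density gives
$$E[L\mid\mathbf x]\le C'\int_0^\pi\sin^{k-2}(\psi)\,\mathrm d\psi<\infty,$$
where $C'$ does not depend on $\mathbf x$. ∎
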